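# The price of safety in low-dimensional non-smooth black-box optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex Lipschitz problems $\min f^0(x)$ subject to $f^i(x)\le 0$, where all functions are observed through noisy values. We ask whether a learner that measures only at feasible points needs more measurements than one that may measure anywhere. In dimensions $d=1,2,3,4$ we show that the minimax number of safe measurements needed for an $\eta$-approximate KKT point is, up to logarithms,
$$\eta^{-4},\qquad \eta^{-14/3},\qquad \eta^{-16/3},\qquad \eta^{-11/2}.$$
In every higher dimension the exponent lies between $6-2/d$ and $6$. Dropping safety saves a power of $1/\eta$ in each of the dimensions two to five. In the plane, the price of safety is $\tilde\Theta(\eta^{-2/3})$.

## 1 Introduction

**Motivation.** Many safe tuning tasks have only a few parameters, and each experiment is noisy and expensive. The main cost is then the dependence on the accuracy $\eta$. Known guarantees for safe methods are worse than those for unconstrained methods, but a gap between upper bounds does not show that safety is the cause. We compare the best safe algorithm with the best unrestricted algorithm on the same class of problems.

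**Related work.** Usmanova et al. (2020) introduced the setting we study. They run stochastic gradient descent on a smoothed log barrier, and safely find an $\eta$-KKT pair of the smoothed problem with $\tilde O(d^3\eta^{-9})$ measurements. For smooth problems, Usmanova et al. (2024) obtain $\tilde O(d^2\eta^{-7})$ and discuss a price of safety by comparing upper bounds. Without constraints, Liu et al. (2026) reach an $(\eta,\eta)$-Goldstein stationary point with $O(d^2\eta^{-6})$ noisy values. Our optimality criterion follows the Goldstein KKT conditions of Grimmer and Jia (2023).

Lower bounds are known for safe best-arm identification (Wang et al., 2021), and for zeroth-order stationarity without unknown constraints (Zhang et al., 2026; Xia and Yuan, 2026). We know of no earlier separation between safe and unrestricted search for KKT points.

With exact oracles and smooth objectives, low dimension is known to help (Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023; Ou et al., 2026). We use three ideas from that literature and its precursors:

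- Sampling before descending is due to Aldous (1983).
- Ou et al. (2026) follow the sample with a short descent and the exploration of a sublevel component. This is the closest precedent for our Algorithm 1.
- Letting a tolerated slope grow slowly across scales comes from the trapping methods in the first two papers.

We enlarge the known safe set by Lipschitz continuity, as do Sui et al. (2015).

| Dimension $d$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| Safe, upper bound (Usmanova et al., 2020) | 9 | 9 | 9 | 9 | 9 | 9 |
| Safe, upper bound (Theorem 1) | **4** | **14/3** | **16/3** | **11/2** | 52/9 | 6 |
| Safe, lower bound (Theorem 2) | **4** | **14/3** | **16/3** | **11/2** | 28/5 | $6-2/d$ |
| Unrestricted, upper bound (Theorem 1) | **4** | **4** | 14/3 | 5 | 11/2 | 6 |

*Table 1: Exponents of $1/\eta$ in the number of measurements. Bold entries are tight up to logarithms.*

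**Our contributions.** We prove the last three rows of Table 1. The exponents come from balancing two costs. Certifying that a region of diameter $\eta$ is safe takes about $\eta^{-2}$ measurements, whereas finding a descent direction in it takes about $\eta^{-4}$. It therefore pays to certify a large region and then search it at low precision. A chain of labyrinths shows that this trade-off is optimal for $d\le4$.

Our constants grow at least exponentially with $d$, and we do not determine the safe exponent for $d\ge5$.

## 2 Problem statement

**Notations and definitions.** We write $\mathbb B(x,r)$ for a closed Euclidean ball and $\partial f$ for the Clarke subdifferential. The Goldstein subdifferential is $\partial_\eta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\eta)}\partial f(y)$.

Let $f_\nu(x)$ be the average of $f$ over $\mathbb B(x,\nu)$. If $f$ is 1-Lipschitz, then so is $f_\nu$, and $|f_\nu-f|\le\nu$. Moreover, $\nabla f_\nu$ is $O(1/\nu)$-Lipschitz and $\nabla f_\nu(x)\in\partial_\nu f(x)$ (Lin et al., 2022).

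We fix $d$, $l\in(0,1]$ and $\tau\ge2$, and take $\eta$ sufficiently small. Constants $c,C$ and those in $O(\cdot)$ may depend on $d,l,\tau$. A tilde hides powers of $\log\frac{m}{\eta\delta}$, where $\delta\le1/20$ is the failure probability.

**Problem formulation.** Consider
$$\min_{x\in\mathbb R^d} f^0(x)\quad\text{subject to}\quad f^i(x)\le0,\quad i=1,\dots,m,$$
with feasible set $D$. Put $\nu=l^2\eta/8$ and $g=\max_{i\ge1}f^i_\nu$. An instance is *admissible* if it satisfies two assumptions.

**Assumption 1.** All $f^i$ are 1-Lipschitz on $\mathbb R^d$, and $|f^i|\le1$ on $D$. A point $x_0$ with $\max_{i\ge1}f^i(x_0)\le-\eta$ is given.

**Assumption 2.** If $x\in D$ and $g(x)>-\eta$, then every element of $\partial g(x)$ has norm at least $l$.

For $m=1$, the radius $\nu$ and Assumption 2 are those of Usmanova et al. (2020). For $m>1$ they smooth the maximum, whereas we take the maximum of the smoothed constraints.

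**Information.** A measurement at $x$ returns $F^i=f^i(x)+\xi^i$ for $i=0,\dots,m$. The noise vectors are i.i.d. across measurements, with centred 1-sub-Gaussian coordinates. Our lower bounds use independent standard Gaussian coordinates.

**Goal.** A point $x\in D$ is an *$\eta$-KKT point* if there are $\lambda^1,\dots,\lambda^m\ge0$ with
$$\sum_i\lambda^i(-f^i(x))\le\tau\eta,\qquad \operatorname{dist}\Big(0,\ \partial_\eta f^0(x)+\sum_i\lambda^i\partial_\eta f^i(x)\Big)\le\tau\eta. \tag{1}$$
This is a condition on the original problem. Corollary 1 treats the smoothed one.

An algorithm is *correct* if, on every admissible instance, it outputs an $\eta$-KKT point with probability at least $1-\delta$. It is *safe* if, on every admissible instance, all its measurements lie in $D$ with probability at least $1-\delta$.

Let $N^{\rm free}_d(\eta)$ be the least worst-case expected number of measurements of a correct algorithm. Define $N^{\rm safe}_d(\eta)$ likewise for algorithms that are correct and safe.

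## 3 Proposed approach

We reduce the problem to local search on a lattice, where coarse evaluations are cheaper than fine ones.

### 3.1 Discretized log barrier

We use the smoothed barrier $B=f^0_\nu-\eta\log(-g)$ and the parameters
$$r=l\eta/8,\qquad \zeta=\nu/16,\qquad \gamma=r\eta/16.$$
Note that $\nu=lr\le r$. Let $Z=x_0+(\zeta/\sqrt d)\mathbb Z^d$, and let $C_z$ be the closed lattice cube of diameter $\zeta$ centred at $z\in Z$. Write $\Delta(z,w)=\|z-w\|/r$. Two lattice points are *neighbours* if $\Delta(z,w)\le1$, so each point has $O(1)$ neighbours. Where $g<0$ on $C_z$, define
$$\Phi(z)=\gamma^{-1}\min_{C_z}B .$$

### 3.2 Estimators

To *test* $z\in Z$, we estimate $g(z)$ to within $\zeta$, and *admit* $z$ if the estimate is at most $-4r-\zeta$. Each point is tested at most once. When the estimates are accurate, the set $V$ of points that pass the test satisfies
$$g(z)\le-4r-2\zeta\ \Longrightarrow\ z\in V\ \Longrightarrow\ g(z)\le-4r\ \Longrightarrow\ \mathbb B(z,3r)\subseteq D. \tag{2}$$
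In particular $x_0\in V$, because $g(x_0)\le-\eta+\nu\le-7r$.

**Fact 1.** *For any failure probability of the form $\delta\eta^{O(1)}$, a test needs $\tilde O(\eta^{-2})$ measurements in $\mathbb B(z,\nu)$. For $z\in V$, an evaluation $\hat\Phi(z)$ with error at most $b\ge1/16$ needs $\tilde O(\eta^{-2}+b^{-2}\eta^{-4})$ measurements in $\mathbb B(z,2\nu)$.*

The proof is in Appendix A. We call $z\in U\subseteq V$ a *trap of $U$* if $\Phi(w)>\Phi(z)-7$ for every neighbour $w\in U$ of $z$.

### 3.3 Multiscale descent

Let $n=\lceil2\log_2(1/\eta)\rceil$, and put $\mu_k=2-k/n\in[1,2]$ for $0\le k\le n$. The following routine either lowers $\Phi$ by $2^k$ or finds a trap.

**Algorithm 1: Descend$(U,z,k)$**, for $z\in U\subseteq V$.

1. If $k=0$, evaluate $z$ and its neighbours in $U$ to accuracy 1. Return $(w,\textit{progress})$ if some neighbour $w$ has $\hat\Phi(w)\le\hat\Phi(z)-5$. Otherwise return $(z,\textit{trap})$.
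2. Set $b=2^{k-5}$, $\Psi=\Phi+\mu_{k-1}\Delta(\cdot,z)$ and $A=\{w\in Z:\Delta(w,z)\le n2^k\}$. In this call, $\hat\Psi$ denotes an evaluation of $\Psi$ to accuracy $b$.
3. Draw $\lceil|A|^{1/2}\rceil$ independent uniform points of $A$. Let $S$ consist of $z$ and the drawn points that lie in $U$. Let $z_1$ minimize $\hat\Psi$ over $S$, and put $t=\hat\Psi(z_1)$.
4. Call Descend$(U,z_1,k-1)$. If it reports a trap, return its answer. Otherwise let $z_2$ be the point it returns, and set $K=\{z_2\}$.
5. While $K$ has an unprocessed point $w$, evaluate it. If $\hat\Psi(w)<t-2b$, then:
   - if $w\notin A$, return $(w,\textit{progress})$;
   - otherwise *expand* $w$, by adding its neighbours in $U$ to $K$.
6. Let $z_3$ minimize $\hat\Psi$ over $K$. Return the answer of Descend$(K,z_3,k-1)$.

The *unrestricted algorithm* starts at $z=x_0$ and repeats $z\leftarrow$ Descend$(V,z,k)$ until a trap is reported. It tests membership in $V$ when needed, possibly at infeasible points. The safe algorithm first certifies the region in which it will search.

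**Algorithm 2: Safe multiscale descent**, with scale $R=2^k\le\eta^{-2}$. Start at $z=x_0$ and repeat the following round.

1. Set $U=\{z\}$. While $U$ has an unprocessed point $w$ with $\Delta(w,z)\le3R$, test the neighbours of $w$ and add the admitted ones to $U$. Call $\{w\in U:\Delta(w,z)>3R\}$ the *rim*.
2. If $d\ne2$, let $w$ be returned by Descend$(U,z,k)$. If $w$ is reported as a trap and is not on the rim, output it. Otherwise set $z\leftarrow w$.
3. If $d=2$, evaluate $z$ and the rim to accuracy $R/4$.
   - If some rim point $w$ has $\hat\Phi(w)\le\hat\Phi(z)-3R/2$, set $z\leftarrow w$.
   - Otherwise evaluate all of $U$ to accuracy $R/4$, and let $z'$ minimize $\hat\Phi+\Delta(\cdot,z)$ over $U$. Output the point returned by Descend$(U,z',k)$.

## 4 Safety and convergence analysis

Appendix A defines a *good event* of probability at least $1-\delta$. On it, all tests and evaluations are accurate, and every sample in Algorithm 1 contains a point of low rank. The statements below hold on this event.

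### 4.1 Safety

**Proposition 1.** *Algorithm 2 measures only in $D$.*

*Proof.* It evaluates only points of $V$ and tests only their neighbours. Every measurement is thus within $2r$ of $V$, and (2) applies. ∎

### 4.2 Convergence

**Lemma 1.** *Every trap of $V$ is an $\eta$-KKT point.*

*Proof sketch.* By Assumption 2, the barrier decreases inward near the edge of $V$, so a trap lies away from that edge. The barrier then drops by at most $7\gamma$ on a ball of radius $r/2$, which forces a small subgradient. The full proof is in Appendix B.

**Lemma 2.** *Let $R=2^k$. Descend$(U,z,k)$ returns a point $w\in U$ such that*
$$\Phi(w)+\mu_k\Delta(w,z)\le\begin{cases}\Phi(z)-R&\text{if it reports progress,}\\ \Phi(z)+R/2&\text{if it reports a trap.}\end{cases}\tag{3}$$
*In the second case $w$ is a trap of $U$. Including any membership tests, the number of measurements is*
$$\tilde O\big(\eta^{-2}R^{d/2}+\eta^{-4}(1+R^{d/2-2})\big).\tag{4}$$

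*Proof sketch.* Only $\tilde O(R^{d/2})$ points of $A$ lie below the best sample, and the first recursive call reaches one of them. Step 5 then either leaves $A$, which certifies progress, or encloses a trap. The full proof is in Appendix C.

**Theorem 1.** *For suitable $R$, Algorithm 2 and the unrestricted algorithm are correct, and they give*
$$N^{\rm safe}_d(\eta)=\tilde O(\eta^{-p_d}),\qquad N^{\rm free}_d(\eta)=\tilde O(\eta^{-q_d}),$$
*where*
$$(p_1,\dots,p_5)=\big(4,\tfrac{14}3,\tfrac{16}3,\tfrac{11}2,\tfrac{52}9\big),\qquad (q_1,\dots,q_5)=\big(4,4,\tfrac{14}3,5,\tfrac{11}2\big),$$
*and $p_d=q_d=6$ for $d\ge6$.*

*Proof sketch.* There are $O(\eta^{-2}/R)$ rounds. We choose $R$ to balance the cost of tests against the cost of evaluations. The full proof is in Appendix D.

These rates also hold for the criterion of Usmanova et al. (2020).

**Corollary 1.** *Let $m=1$. With $\tilde O(\eta^{-4})$ further safe measurements, we can find $x\in D$ and $\lambda\ge0$ such that, with probability at least $1-\delta$,*
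$$f^1_\nu(x)\le0,\qquad \lambda(-f^1_\nu(x))\le3\eta,\qquad \|\nabla f^0_\nu(x)+\lambda\nabla f^1_\nu(x)\|\le5\eta.\tag{5}$$

The proof is in Appendix E.

## 5 Lower bounds

**Theorem 2.** *Let $l\le1/5$. Then $N^{\rm free}_d(\eta)=\Omega(\eta^{-4})$ for every $d$, and*
$$N^{\rm safe}_2(\eta)=\Omega(\eta^{-14/3}),\qquad N^{\rm safe}_3(\eta)=\Omega\Big(\frac{\eta^{-16/3}}{\log(1/\eta)}\Big),\qquad N^{\rm safe}_d(\eta)=\Omega(\eta^{-6+2/d})\quad(d\ge4).$$
*The bounds hold with a single constraint, and also for criterion (5).*

*Proof sketch.* The feasible set is a thin tube around a chain of about $\eta^{-2}/R$ trees. Each tree ends in $R^{d-1}$ corridors of length about $R\eta$, and only one corridor leads on.

A safe learner cannot jump to the end of a corridor, because on other admissible instances that corridor stops early. Inspecting the corridors therefore costs $R^d\eta^{-2}$ measurements. Identifying the right one from the objective costs about $\eta^{-4}$ measurements, or $\eta^{-4}/R$ in the plane. We choose $R$ to equalize the two costs. The full proof is in Appendices F and G.

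Dividing the bounds of Theorem 2 by those of Theorem 1, and conversely for $d\le2$, answers our question.

**Corollary 2.** *For $l\le1/5$, the ratio $N^{\rm safe}_d(\eta)/N^{\rm free}_d(\eta)$ is as follows.*

| $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| $\tilde\Theta(1)$ | $\tilde\Theta(\eta^{-2/3})$ | $\tilde\Omega(\eta^{-2/3})$ | $\tilde\Omega(\eta^{-1/2})$ | $\tilde\Omega(\eta^{-1/10})$ |

**Remark.** The hard feasible sets have width of order $\eta$. Assumption 2 permits this, since it concerns only a layer of depth $\eta$. We make no claim about a constraint qualification that holds on a layer of constant depth.

## Appendix A. Proof of Fact 1, and the good event

**Tests.** A measurement $F^i$ at a uniform point of $\mathbb B(z,\nu)$ has mean $f^i_\nu(z)$. Its deviation is $O(1)$-sub-Gaussian, since $f^i$ varies by at most $2\nu$ on the ball. Averaging $\tilde O(\zeta^{-2})$ measurements estimates every $f^i_\nu(z)$, and hence $g(z)$, to within $\zeta$.

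**Evaluations.** Let $z\in V$, and measure at a uniform point $X$ of $\mathbb B(z,2\nu)\subseteq D$. For $y\in C_z$, the variable $2^d\,\mathbf 1\{\|X-y\|\le\nu\}F^i$ has mean $f^i_\nu(y)$. It is $O(1)$-sub-Gaussian because $|f^i|\le1$ on $D$. So $\tilde O(\epsilon^{-2})$ measurements estimate all $f^i_\nu$ to within $\epsilon$ on an $\epsilon$-net of $C_z$.

We have $g\le-3r$ on $C_z$, and $u\mapsto\eta\log(-u)$ is $O(1)$-Lipschitz for $u\le-2r$. For $\epsilon\le r$, the plug-in minimum of $B$ over the net therefore has error $O(\epsilon)$. Take $\epsilon=\min\{r,cb\gamma\}$. ∎

**The good event.** We abort any run after $\eta^{-C}$ steps, with $C$ large. A run can then touch only a fixed set of $\eta^{-O(1)}$ lattice points. Since each point is tested at most once, we may regard all test outcomes on this set as drawn in advance. Thus $V$ is independent of the draws in Algorithm 1.

In a call of Descend, order $A\cap U$ by $\Psi$, breaking ties in a fixed way. This order is determined before Step 3. If $|A\cap U|\ge q$, the sample misses the first $q$ points with conditional probability at most $\exp(-q|A|^{-1/2})$. So, except with probability $\delta\eta^{O(1)}$,
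$$\big|\{w\in A\cap U:\Psi(w)<\min\nolimits_S\Psi\}\big|=\tilde O(|A|^{1/2})=\tilde O(2^{kd/2}).\tag{6}$$

The good event is that all tests and evaluations are accurate and that (6) holds in every call. A union bound gives it probability at least $1-\delta$. On it, the counts in Appendices C and D, together with the trivial bound $|K|=O(|A|)$, show that the run is not aborted.

## Appendix B. Proof of Lemma 1

We use the standard decrease principle:

> If $\psi$ is Lipschitz near $\mathbb B(x,a)$ and all its subgradients on this ball have norm at least $\beta$, then $\min_{\mathbb B(x,a)}\psi\le\psi(x)-\beta a$.

Indeed, for $\beta'<\beta$, the function $\psi+\beta'\|\cdot-x\|$ has no minimizer in the interior of the ball. A minimizer $y$ on the boundary satisfies $\psi(y)+\beta'a\le\psi(x)$.

Let $z$ be a trap of $V$, and let $x^*$ minimize $B$ on $C_z$.

**The trap satisfies $g(z)\le-6r$.** Suppose not. Then $-\eta<-7r<g\le-3r$ on $\mathbb B(z,r)\subseteq D$. By Assumption 2, some $y\in\mathbb B(x^*,r/2)$ has
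$$g(y)\le g(x^*)-lr/2=g(x^*)-8\zeta.$$
Hence
$$B(y)-B(x^*)\le\frac r2-\eta\,\frac{lr/2}{7r}=-\frac r{14}.$$
Let $y\in C_w$. Then $w$ is a neighbour of $z$ and $g(w)\le g(z)-7\zeta$, so $w\in V$ by (2). But $\Phi(w)\le\Phi(z)-8/(7\eta)$, which contradicts the trap property for small $\eta$.

**A small subgradient.** It follows that $g\le-5r$ on $\mathbb B(z,r)$, so all neighbours of $z$ lie in $V$. Their cells cover $\mathbb B(z,3r/4)$, and therefore
$$B\ge B(x^*)-7\gamma\quad\text{on }\mathbb B(z,3r/4).\tag{7}$$
Since $\eta r/2=8\gamma$, the decrease principle gives a point $y\in\mathbb B(x^*,r/2)$ at which $B$ has a subgradient of norm less than $\eta$. By Clarke's chain rule and maximum rule, this subgradient equals
$$\nabla f^0_\nu(y)+\sum_i\lambda^i\nabla f^i_\nu(y),\qquad \lambda^i\ge0,\quad \sum_i\lambda^i=\frac{\eta}{-g(y)},$$
where $\lambda^i=0$ unless $f^i_\nu(y)=g(y)$.

Since $r+\nu\le\eta$, we have $\nabla f^i_\nu(y)\in\partial_\eta f^i(z)$ for all $i$. If $\lambda^i>0$, then $-f^i(z)\le-g(y)+2r\le\frac75(-g(y))$. Both conditions in (1) follow. ∎

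## Appendix C. Proof of Lemma 2

**Correctness.** We use induction on $k$. For $k=0$, progress implies $\Phi(w)\le\Phi(z)-3$, which gives (3) because $\mu_0\Delta(w,z)\le2$. Otherwise every neighbour in $U$ has $\Phi>\Phi(z)-7$, so $z$ is a trap.

Let $k\ge1$, so that $R=32b$. Step 3 ensures
$$t\le\Phi(z)+b,\qquad \Psi(z_1)\le t+b,\qquad \min\nolimits_S\Psi\ge t-b.$$
By induction and the triangle inequality, a recursive call started at $u$ returns a point $w$ with $\Psi(w)\le\Psi(u)-16b$ for progress, and $\Psi(w)\le\Psi(u)+8b$ for a trap. The left side of (3) equals $\Psi(w)-\Delta(w,z)/n$. There are three ways to return.

*Return in Step 4.* The point is a trap of $U$, and $\Psi(w)\le\Phi(z)+10b\le\Phi(z)+R/2$.

*Return in Step 5.* Here $\Psi(w)<t-b\le\Phi(z)$ and $\Delta(w,z)>nR$. This gives (3).

*Return in Step 6.* We have $\Psi(z_2)\le t-15b$, and so
$$\Psi(z_3)\le\min\nolimits_K\Psi+2b\le t-13b.$$
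The second recursive call returns a point of $K$, so it cannot lower $\Psi$ by $16b$. It thus returns a trap $w$ of $K$ with $\Psi(w)\le t-5b\le\Phi(z)$. This point had $\hat\Psi(w)<t-2b$ in Step 5 and was expanded. All its neighbours in $U$ therefore belong to $K$, and $w$ is a trap of $U$.

**Cost.** Every expanded point lies in the set counted in (6). Apart from recursion, a call at level $j$ therefore tests and evaluates $\tilde O(2^{jd/2})$ points. By Fact 1, this costs
$$\tilde O\big(2^{jd/2}(\eta^{-2}+4^{-j}\eta^{-4})\big),$$
which is bounded by (4) for all $j\le k$.

At a positive level, a call that reports progress makes one recursive call, which also reports progress. A call that reports a trap makes one recursive call reporting a trap and at most one reporting progress. Hence there are at most $(k+1)^2$ calls in all. ∎

## Appendix D. Proof of Theorem 1

On the cells of $V$ we have $3r\le-g\le1$, and so $-1\le B\le2$. Thus $\Phi$ has range $O(\eta^{-2})$ on $V$.

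**Correctness of Algorithm 2.** A trap of $U$ that is not on the rim is a trap of $V$, because all its admitted neighbours were added to $U$. By Lemma 1, it suffices to show that the output is such a point and that every other round lowers $\Phi$ by at least $R$.

For $d\ne2$ this follows from (3), since a reported trap on the rim has $\Phi(w)\le\Phi(z)+R/2-3R$.

For $d=2$, a move to the rim lowers $\Phi$ by at least $R$. Suppose there is no such move, and put $\Psi=\Phi+\Delta(\cdot,z)$. On the rim we have $\Phi>\Phi(z)-2R$, and hence $\Psi>\Phi(z)+R$. Also $\Psi(z')\le\min_U\Psi+R/2$. Since $\mu_k\ge1$, (3) rules out progress from $z'$. So Descend returns a trap $w$ of $U$ with $\Psi(w)\le\Phi(z)+R$, and this point is not on the rim.

**Cost of Algorithm 2.** There are $O(\eta^{-2}/R)$ rounds, and each makes $O(R^d)$ tests in Step 1. For $d\ne2$, (4) gives the total
$$\tilde O\big(\eta^{-4}R^{d-1}+\eta^{-6}R^{-1}(1+R^{d/2-2})\big).$$
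Take $R\asymp\eta^{-2/d}$ for $d\in\{1,3,4\}$, $R\asymp\eta^{-4/9}$ for $d=5$, and $R=1$ for $d\ge6$.

For $d=2$ the rim has $O(R)$ points, so a round costs $\tilde O(\eta^{-2}R^2+\eta^{-4}/R)$. The last round costs a further $\tilde O(\eta^{-2}R^2+\eta^{-4})$. The total is
$$\tilde O(\eta^{-4}R+\eta^{-6}R^{-2}),$$
and we take $R\asymp\eta^{-2/3}$.

**The unrestricted algorithm.** Correctness follows from Lemmas 1 and 2. There are $O(\eta^{-2}/R)$ top-level calls, with total cost
$$\tilde O\big(\eta^{-4}R^{d/2-1}+\eta^{-6}R^{-1}(1+R^{d/2-2})\big).$$
Take $R\asymp\eta^{-2}$ for $d\le2$, $R\asymp\eta^{-4/3}$ for $d=3$, $R\asymp\eta^{-1}$ for $d\in\{4,5\}$, and $R=1$ for $d\ge6$. ∎

## Appendix E. Proof of Corollary 1

Run the algorithm with failure probability $\delta/2$, and let $z$ be the trap it finds. Here $g=f^1_\nu$. By Appendix B, $g\le-5r$ on $\mathbb B(z,r)$, so $\nabla B$ is $O(1/\eta)$-Lipschitz there. For $1\le j\le n$ put
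$$r_j=2^{-j-2}\nu,\qquad \epsilon_j=\frac{\eta r_j}{3n},\qquad \beta_j=\eta\Big(1+\frac{j-1}n\Big).$$
Set $y_0=z$ and $r_0=3r/4$. Let $y_j$ minimize $B+\beta_j\|\cdot-y_{j-1}\|$ over $\mathbb B(y_{j-1},r_{j-1})$ to within $\epsilon_j$.

**Accuracy.** We claim that the balls $\mathbb B(y_j,r_j)$ are nested and that
$$B(y)+\beta_j\|y-y_j\|\ge B(y_j)-\epsilon_j\quad\text{for }y\in\mathbb B(y_j,r_j).\tag{8}$$
Once the $j$th ball lies in the previous one, (8) follows from the triangle inequality. For $j=1$, comparison with $x^*$ and (7) give
$$\|y_1-z\|+r_1\le\tfrac7{16}r+\tfrac12\zeta+\tfrac43r_1<r_0.$$
For later steps, compare $y_{j+1}$ with $y_j$ and use (8). This gives $\frac\eta n\|y_{j+1}-y_j\|\le\epsilon_j+\epsilon_{j+1}$, that is, $\|y_{j+1}-y_j\|\le r_j/2$. The claim follows.

Since $r_n\le\eta^3$, (8) implies
$$\|\nabla B(y_n)\|\le\beta_n+\epsilon_n/r_n+O(r_n/\eta)\le3\eta.$$
Estimating $g(y_n)$ to within $c\eta^2$ gives a number $\lambda\ge0$ within $\eta$ of $\eta/(-g(y_n))$. The pair $(y_n,\lambda)$ satisfies (5).

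**Cost.** The point $y_1$ is found as in Appendix A, by sampling $\mathbb B(z,2r)$, at cost $\tilde O(\eta^{-4})$. To find $y_{j+1}$, we need
$$B(y)-B(y_j)=f^0_\nu(y)-f^0_\nu(y_j)-\eta\log\Big(1+\frac{g(y)-g(y_j)}{g(y_j)}\Big)$$
to within $c\epsilon_j$ on a $c\epsilon_j$-net of $\mathbb B(y_j,r_j)$. In the denominator it suffices to know $g(y_j)$ to within $c\eta^2/n$, which costs $\tilde O(\eta^{-4})$.

The difference $f^i_\nu(y)-f^i_\nu(y_j)$ is the integral of $f^i$ against
$$\big(\mathbf 1_{\mathbb B(y,\nu)}-\mathbf 1_{\mathbb B(y_j,\nu)}\big)\big/\operatorname{vol}\mathbb B(0,\nu).$$
This kernel vanishes outside the shell $\nu-r_j\le\|x-y_j\|\le\nu+r_j$, whose volume is $O(r_j/\nu)\operatorname{vol}\mathbb B(0,\nu)$. So $N$ uniform measurements in the shell give error $\tilde O(r_j/(\nu\sqrt N))$ on the whole net, and $N=\tilde O(\eta^{-4})$ suffices.

There are $n$ steps, and all measurements lie in $\mathbb B(z,3r)\subseteq D$. ∎

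## Appendix F. Instances defined by trees

Let $T\ni0$ be a finite tree with vertices in $\mathbb Z^d$ and unit axis-parallel edges, viewed as a subset of $\mathbb R^d$. Fix a *target* vertex $\omega$. For a vertex $z$, let $\rho(z)$ be its tree distance to $\omega$. Let $e_z$ be the direction of the first edge on the path from $z$ to $\omega$, with $e_\omega=0$.

The tube $\mathcal N=\{u:\operatorname{dist}(u,T)<1/8\}$ is covered by two kinds of zones, on which we define a function $G$.

- The *vertex zone* of $z$ consists of the points $z+y$ with $\|y\|_\infty\le1/4$. There
$$G=\rho(z)+\|y\|_1-2\langle y,e_z\rangle_+.$$
- The *edge zone* between $z$ and $z'=z+e_z$ consists of the points $z+te_z+y$ with $t\in[1/4,3/4]$, $y\perp e_z$ and $\|y\|<1/8$. There
$$G=\rho(z)-t+\|y\|_1-(4t-1)\langle y,e_{z'}\rangle_+.$$

Zones overlap only at $t=1/4$ and $t=3/4$. The formulas agree there, because $e_{z'}\ne-e_z$.

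Put $s=200\sqrt d\,\eta$ and $x_0=0$. Define
$$f^1(su)=s\max\{\operatorname{dist}(u,T),\tfrac1{20}\}-\tfrac s{10}\quad(u\in\mathbb R^d),\qquad f^0(su)=2\tau\eta s\,(G(u)-\rho(0))\quad(u\in\mathcal N).$$
Extend $f^0$ to $\mathbb R^d$ with the same Lipschitz constant and the same supremum norm, by McShane's theorem and clipping. The point $su$ is feasible exactly when $\operatorname{dist}(u,T)\le1/10$. If $m>1$, let the remaining constraints equal $-1$. We write $Q_z$ for the vertex zone of $z$ scaled by $s$.

**Lemma 3.** *Let $l\le1/5$. Suppose that the tree distance between any two vertices is at most $c\eta^{-2}$, and at most $\Lambda$ times their Euclidean distance, where $1\le\Lambda\le c/\eta$. Then the instance is admissible, and the second condition of (1) fails at every $x\in D\setminus Q_\omega$, for every $\lambda\ge0$.*

*Proof.* **Assumption 1.** We have $G=\rho(z)+O(1)$ on the zone of $z$ and on the zones of its edges. This gives $|f^0|\le1$. It also gives $|G(u)-G(u')|=O(\Lambda)\|u-u'\|$ whenever $\|u-u'\|\ge1/8$.

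Two closer points of $\mathcal N$ lie in one vertex zone or in the $1/8$-neighbourhood of one edge. These sets are convex, and $G$ is $O(1)$-Lipschitz on each. So $f^0$ has Lipschitz constant $O(\eta\Lambda)\le1$. Finally, $f^1$ is 1-Lipschitz, and its minimum is $f^1(0)=-s/20\le-\eta$.

**Assumption 2.** Let $x=su\in D$ with $g(x)>-\eta$. Then $f^1>-2\eta$ on $\mathbb B(x,\nu)$, so $\operatorname{dist}(\cdot,T)\ge0.09$ on $\mathbb B(u,\nu/s)$.

Let $p=z$ if $u$ lies in the zone of a vertex $z$. Otherwise let $p$ be the projection of $u$ onto its edge. In both cases $\|u-p\|\le0.35$. On $\mathbb B(u,\nu/s)$, the distance to $T$ equals the distance to a union of half-lines issuing from $p$. By Euler's identity, for almost every $u'$ in this ball,
$$\langle\nabla\operatorname{dist}(u',T),u-p\rangle\ge\operatorname{dist}(u',T)-\nu/s\ge0.08.$$
Averaging gives $\|\nabla g(x)\|\ge0.08/0.35>1/5$.

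**Stationarity.** Let $x=su\in D\setminus Q_\omega$ and $\kappa=2\eta/s=1/(100\sqrt d)$. We exhibit a unit vector $v$ such that, throughout $\mathbb B(u,\kappa)$, moving along $v$ decreases $G$ at rate at least 1 and does not increase $f^1(s\,\cdot)$.

*Case 1: $u=z+te_z+y$ with $t\in[1/5,4/5]$, $y\perp e_z$ and $\|y\|\le1/10$.* Take $v=e_z$. On the ball, the distance to $T$ does not depend on $t$. In each of the three zones along this edge, $\partial G/\partial t\le-1$.

In the remaining cases $u=z+y$ with $\|y\|_\infty\le1/5$ and $z\ne\omega$, so the ball lies in the zone of $z$.

*Case 2: $\langle y,e\rangle>\kappa$ for some signed coordinate vector $e\ne e_z$.* Take $v=-e$. Then $G$ decreases at rate 1. Moving a coordinate of $y$ towards zero does not increase the distance to any coordinate half-axis.

*Case 3: there is no such $e$.* The ball lies within $\sqrt d\kappa+\kappa<1/20$ of the edge $[z,z+e_z]$, so the constraint is constant on it. Take $v=e_z$, along which $G$ decreases at rate 1.

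In all cases, every $\xi\in\partial_\eta f^0(x)+\lambda\partial_\eta f^1(x)$ satisfies $\langle\xi,v\rangle\le-2\tau\eta$. ∎

For $\tau=5$, criterion (5) implies the second condition of (1). So Lemma 3 confines the solutions of both criteria to $Q_\omega$. This is the only property of the criterion used below.

## Appendix G. Proof of Theorem 2

We may assume that the algorithm has finite expected cost on every admissible instance. Suppose we run it on two instances $f,\tilde f$, and interrupt it by a rule that depends only on its history and its next requested point. The chain rule for relative entropy and Pinsker's inequality give, for every event $E$ of the interrupted run,
$$|\mathbb P_f(E)-\mathbb P_{\tilde f}(E)|\le\frac12\Big(\mathbb E_f\sum_{x\text{ measured}}\ \sum_i\big(f^i(x)-\tilde f^i(x)\big)^2\Big)^{1/2}.\tag{9}$$

**Unrestricted algorithms.** Let $T$ be a straight path of two edges with midpoint $0$, and let the target be either endpoint. The two instances differ by $O(\eta^2)$ everywhere and have disjoint solution sets. By (9), a correct algorithm needs $\Omega(\eta^{-4})$ measurements in expectation.

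From now on, $d\ge2$ and the algorithm is correct and safe. Let $R=2^k\le\eta^{-2/3}$ with $k\ge1$.

**Rooms.** Write lattice points as $(t,y)\in\mathbb Z\times\mathbb Z^{d-1}$, and call the direction of increasing $t$ *forward*. We grow a binary tree from the root $(0,0)$ in stages $q=0,\dots,k(d-1)-1$.

Write $q=a(d-1)+i-1$ with $1\le i\le d-1$, and put $p=2^a$. At the start of stage $q$, the current ends of the tree form the array
$$\{t_q\}\times\{0,\dots,2p-1\}^{i-1}\times\{0,\dots,p-1\}^{d-i}.$$
From each end, with $y_i=h$, add the following piece:

1. Go forward $p-h$ steps.
2. Increase $y_i$ from $h$ to $2h+1$.
3. From the two points with $y_i=2h$ and $y_i=2h+1$, go forward to $t_{q+1}=t_q+p+1$.

These pieces are disjoint. Pieces whose ends differ in a coordinate other than $y_i$ lie in parallel planes. Within one plane, let $h<h'$. Before time $t_q+p-h$, piece $h$ has $y_i=h$ and piece $h'$ has $y_i\ge h'$. From that time on, they have $y_i\le2h+1$ and $y_i\ge2h'$ respectively.

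After the last stage there are $M=R^{d-1}$ ends. Attach to each a forward *corridor* of $R$ edges, whose last vertex is a *tip*. The resulting tree is a *room*. Stage $q$ adds at most $3p$ to the depth, so a room has depth $O(R)$.

For a vertex $v$ and a tip $\theta$, let $H(v,\theta)$ be the length of the common part of their paths from the root. Fix a tip descending from $v$. A uniform tip $\theta$ shares exactly its first $q$ binary choices with that tip with probability at most $2^{-q}$, and in that case $H(v,\theta)=O(2^{q/(d-1)})$. Hence
$$\frac1M\sum_\theta(1+H(v,\theta))^2\le C\sum_{q=0}^{k(d-1)}2^{-q+2q/(d-1)}=O(W),\qquad W=\begin{cases}R,&d=2,\\ \log R,&d=3,\\ 1,&d\ge4.\end{cases}\tag{10}$$

**The chain.** Let $J=\lfloor c\eta^{-2}/R\rfloor$, and choose tips $\theta_1,\dots,\theta_J$ independently and uniformly. Room 1 has root $o_1=0$. From tip $\theta_j$ of room $j$, go one step forward, then along a shortest lattice path to $y=0$ at constant $t$, and then one more step forward. The point reached is $o_{j+1}$. It is the root of room $j+1$ if $j<J$, and the target if $j=J$.

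The points $o_j=((j-1)P,0)$ have a fixed spacing $P$ and do not depend on the chosen tips. Tree distances are $O(RJ)$, and at most $O(R)$ times Euclidean distances. So Lemma 3 applies to this tree and to all the subtrees used below.

Define the disjoint slabs
$$\Sigma_j=\{x:(j-1)P-\tfrac14\le x_1/s<jP-\tfrac14\},$$
and put
$$N=\big\lfloor c\min\{R^d\eta^{-2},\ \eta^{-4}/W\}\big\rfloor.$$
We show that, for each $j$, the algorithm measures more than $N$ times in $\Sigma_j$ with probability at least $2/5$.

Fix $j$ and all tips other than $\theta=\theta_j$, and call the resulting instance $I_\theta$. Let $I_0$ be the instance obtained by deleting everything beyond the tips of room $j$ and making $o_j$ the target. It does not depend on $\theta$. Denote its feasible set by $D_0$.

Let $\mathcal A$ be the algorithm, *halted* without output just before its $(N+1)$st measurement in $\Sigma_j$. It is still safe.

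**Step 1: few tips are visited under $I_0$.** Let $Y_\theta$ be the event that $\mathcal A$ measures in $Q_\theta$. Let $v$ be one of the $R-1$ inner vertices of corridor $\theta$, and let $X_v$ count the measurements in $Q_v$.

Let $I^v$ be $I_0$ with this corridor cut off after $v$. On the feasible set of $I^v$, the two objectives coincide. The two constraints differ there only in $Q_v$, and by at most $s$. All of $Q_\theta$ is infeasible for $I^v$.

Put $N_0=\lfloor(10s)^{-2}\rfloor$. Interrupt $\mathcal A$ just before its first measurement that is infeasible for $I^v$, or just before its $(N_0+1)$st measurement in $Q_v$. The right side of (9) is then at most $1/20$.

If $Y_\theta$ occurs and $X_v\le N_0$, the interruption is of the first kind. Under $I^v$, safety bounds the probability of such an interruption by $\delta$. With Markov's inequality, this gives
$$\mathbb P_0(Y_\theta)\le\delta+\tfrac1{20}+\mathbb E_0X_v/N_0.$$
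The sets $Q_v$ are disjoint subsets of $\Sigma_j$, so the sum of $X_v$ over all corridors is at most $N$. Averaging over $v$ and $\theta$, we obtain for small $c$
$$\frac1M\sum_\theta\mathbb P_0(Y_\theta)\le\frac1{10}+\frac N{M(R-1)N_0}\le\frac3{20}.\tag{11}$$

**Step 2: the objective reveals little about $\theta$.** We compare $I_\theta$ with $I_0$ on $D_0$. Their constraints agree on $D_0\setminus Q_\theta$.

Their objectives agree on $D_0\setminus\Sigma_j$. Indeed, for a vertex $z$ that precedes room $j$, the paths to both targets pass through $o_j$. So $e_z$ and $\rho(z)-\rho(0)$ are the same in both instances. On the edge entering $o_j$, the term $\langle y,e_{o_j}\rangle_+$ vanishes in both, since $e_{o_j}$ is either forward or zero.

For a vertex $v$ of room $j$, the two values of $\rho(v)-\rho(0)$ differ by $2H(v,\theta)$. Thus at a point of $D_0\cap\Sigma_j$ in the zone of $v$ or of one of its edges, the objectives differ by at most $C\eta^2(1+H(v,\theta))$.

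Now interrupt $\mathcal A$ just before its first measurement outside $D_0\setminus Q_\theta$. Apply (9) with the expectation taken under $I_0$. The sum there is bounded by the sum of squared objective differences over all measurements of $\mathcal A$ in $D_0\cap\Sigma_j$. There are at most $N$ of these, and their law under $I_0$ does not depend on $\theta$. By (10) and Jensen's inequality, for any events $E_\theta$ of the interrupted runs,
$$\frac1M\sum_\theta|\mathbb P_0(E_\theta)-\mathbb P_\theta(E_\theta)|\le C\sqrt{N\eta^4W}\le\frac14.\tag{12}$$

**Step 3: conclusion.** Let $E_\theta$ be the event that the run is not interrupted and produces no output in $Q_{o_{J+1}}$. Under $I_0$, this event can fail only through an unsafe measurement, a wrong output, or $Y_\theta$. By (11), its probability averaged over $\theta$ is at least $1-2\delta-3/20\ge3/4$. By (12), the average of $\mathbb P_\theta(E_\theta)$ is at least $1/2$.

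Under $I_\theta$, the event $E_\theta$ implies that $\mathcal A$ was halted or gave a wrong output. So it is halted with average probability at least $1/2-\delta\ge2/5$, as claimed.

Summing over the disjoint slabs, the expected number of measurements on the random chain is at least
$$\tfrac25JN=\Omega\Big(\min\Big\{\eta^{-4}R^{d-1},\ \frac{\eta^{-6}}{RW}\Big\}\Big).$$
Taking $R\asymp\eta^{-2/3}$ for $d=2$ and $R\asymp\eta^{-2/d}$ for $d\ge3$ proves the theorem. ∎
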